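# A SHORT PROOF OF THE OSCILLATION THEOREM FOR MOMENT-MATCHED MIXTURES

Claude

*Autonomous unpublished manuscript*

Let $g(x;P)=\int f(x;\theta)\,dP(\theta)$ be a mixture of densities from a strictly totally positive family, and let $g(x;Q_p)$ be a $p$-component mixture from the same family with the same, finite, first $2p-1$ moments. Lindsay and Roeder showed that, unless the two densities agree almost everywhere, their difference changes sign exactly $2p$ times, in the order $(+,-,\ldots,-,+)$. We give a short proof that does not call on the variation diminishing theorem. The upper bound and the order of the signs both come from the expansion of one determinant. The lower bound is an induction that treats densities and distribution functions together. The same lemmas give Lindsay and Roeder's sign change results for normal mixtures with unequal fitted and true variances.

*Key words and phrases.* Mixtures, total positivity, sign changes, method of moments, evenness condition.

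## 1. Introduction

Let $f(x;\theta)$, $\theta\in\Omega$, be densities on the real line with respect to a $\sigma$-finite measure $\gamma$. A probability measure $P$ on $\Omega$ determines the mixture density

$$g(x;P)=\int f(x;\theta)\,dP(\theta), \tag{1}$$

with distribution function $G(x;P)$. To judge whether $p$ components suffice, one can compare $g(x;P)$ with $g(x;Q_p)$, where $Q_p$ has $p$ support points and is chosen so that

$$\int x^k g(x;P)\,d\gamma(x)=\int x^k g(x;Q_p)\,d\gamma(x),\qquad k=0,1,\ldots,2p-1. \tag{2}$$

For $p=1$ and a one-parameter exponential family, Shaked (1980) found that the difference of the densities has the signs $(+,-,+)$. Lindsay and Roeder (1997, Theorem 3.2) treated every $p$ and every strictly totally positive family: if (2) holds and the two mixtures differ, there are exactly $2p$ sign changes, beginning and ending with $+$. Our purpose is to simplify the proof of this theorem, with no added assumption.

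We first recall the original argument, which is the only one we know in this generality. For the upper bound, $P-Q_p$ is given a density with respect to $P+Q_p$, the sign changes of that density are counted, and the variation diminishing theorem of Karlin (1968) is applied. Most of the work lies inside that theorem. Its usual proof cuts $\Omega$ into blocks of constant sign, shows that the matrix of block integrals inherits total positivity, and then derives a bound on the number of sign changes and a rule for their order. For the lower bound, Lindsay and Roeder construct a polynomial with the signs of the difference. They repeat the construction for the distribution functions.

Direct arguments are known for particular kernels. Li (2026) reproves a zero count of Kammler (1976) for the Laplace kernel by differentiating away each atom twice. Zhang and Zhang (2026) handle the normal kernel by approximating it with convolutions of exponential kernels. These methods rely on the form of the kernel, whereas a strictly totally positive kernel need not even be continuous.

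The proof below rests on the observation that only one sign pattern has to be excluded, namely $(-,+,\ldots,+,-)$ on $2p+1$ points. Excluding it settles the number and the order of the signs together. Since the pattern consists of finitely many strict inequalities, $P$ may be taken to have finite support. Pairing the support points of $Q_p$ with their neighbors then produces a determinant that is nonnegative under $P$ and zero under $Q_p$, and its expansion rules the pattern out (Lemma 3.1). No sign changes are counted in $\theta$, and no integrated kernel is formed. The sign-matching polynomials are not needed either, because the comparison of a density with its distribution function gives the lower bound by induction.

The ingredients are classical. Lemma 3.1, as a statement, is a special case of the variation diminishing property; see also Brown, Johnstone and MacGibbon (1981). The pairing is the evenness condition of Gale (1963) for cyclic polytopes. Determinants with paired nodes are Krein's device for constructing nonnegative generalized polynomials [Karlin and Studden (1966), Chapter I]. Lemma 2.2 is a well-known fact, and counting sign changes through repeated integrals is an old technique; see Karlin and Novikoff (1963). What we contribute is the short route through these ideas.

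Section 2 fixes the setting and proves the lower bound. Section 3 completes the proof of the theorem and of its companion for distribution functions. Section 4 treats normal mixtures, and Section 5 gives an illustration.

## 2. Background

### 2.1. The models and their sign patterns

The sample space $\mathcal T$ and the parameter space $\Omega$ are subsets of the real line, which may be discrete. The kernel $f$ is jointly measurable. It is *strictly totally positive* (STP) of order $r$ if

$$\det\,[f(x_i;\theta_j)]_{i,j=1}^m>0$$

whenever $1\le m\le r$, $x_1<\cdots<x_m$ in $\mathcal T$ and $\theta_1<\cdots<\theta_m$ in $\Omega$. One-parameter exponential families in their natural form are STP of every order [Karlin (1968)].

Densities are set to $0$ off $\mathcal T$, and the value $+\infty$, which (1) may take on a $\gamma$-null set, counts as positive. The moments in (2) are understood to converge absolutely. As in the original theorem, (2) is a hypothesis; for the construction of $Q_p$, see Lindsay (1989).

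An *alternation of length* $m$ of a function $a$ is a sequence $x_1<\cdots<x_m$ at which the values of $a$ are nonzero and alternate in sign. We call it *positive* or *negative* according to the sign of $a(x_1)$. The number of sign changes $S^-(a)$ is the greatest length of an alternation, minus one.

Any alternation of length $n+2$ contains a negative one of length $n+1$: drop either its first or its last point. This gives the following criterion.

> $(*)$ If $a$ has an alternation of length $n+1$, but no negative one of that length, then $S^-(a)=n$ and the signs occur in the order $(+,-,+,\ldots)$.

### 2.2. Moments and sign changes

For a $\gamma$-integrable function $h$, write

$$H(x)=\int_{(-\infty,x]}h\,d\gamma,\qquad x\in\mathbb R.$$

The first lemma is a form of Rolle's theorem.

**Lemma 2.1.** *Suppose that $\int h\,d\gamma=0$. If $H$ has an alternation of length $m$, then $h$ has one of length $m+1$ with the same first sign.*

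**Proof.** Let $H$ alternate at $y_1<\cdots<y_m$. The integrals of $h$ over $(-\infty,y_1],(y_1,y_2],\ldots,(y_m,\infty)$ are

$$H(y_1),\quad H(y_2)-H(y_1),\quad\ldots,\quad H(y_m)-H(y_{m-1}),\quad -H(y_m).$$

These $m+1$ numbers are nonzero and alternate in sign. In each interval choose a point where $h$ has the sign of its integral. □

**Lemma 2.2.** *Suppose that $h$ is not $0$ $\gamma$-almost everywhere, and that the integrals $\int x^kh\,d\gamma$, $0\le k<n$, converge absolutely and vanish. Then $h$ has an alternation of length $n+1$. If $n\ge1$, then $H$ has one of length $n$.*

**Proof.** We use induction on $n$, for all pairs $(h,\gamma)$ at once. For $n=0$, take any point where $h\ne0$.

Let $n\ge1$. The function $H$ is right continuous and not identically $0$, so it is nonzero on some interval. Use the definition of $H(x)$ for $x<0$, and the formula $H(x)=-\int_{(x,\infty)}h\,d\gamma$ for $x\ge0$. Fubini's theorem then gives, with absolute convergence,

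$$\int kx^{k-1}H(x)\,dx=-\int y^kh(y)\,d\gamma(y)=0,\qquad 1\le k<n.$$

Thus $H$, with Lebesgue measure, satisfies the hypotheses for $n-1$, and so has an alternation of length $n$. By Lemma 2.1, $h$ has one of length $n+1$. □

## 3. One-parameter models

Throughout this section $f$ is STP of order $2p+1$, $P$ is any probability measure on $\Omega$, $Q_p$ is a probability measure with $p\ge 1$ support points, and

$$h=g(\cdot\,;P)-g(\cdot\,;Q_p),\qquad H=G(\cdot\,;P)-G(\cdot\,;Q_p).$$

The next lemma does not assume (2).

**Lemma 3.1.** *The function $h$ has no negative alternation of length $2p+1$.*

**Proof.** Suppose that $x_0<\cdots<x_{2p}$ satisfy

$$(-1)^ih(x_i)<0,\qquad i=0,\ldots,2p. \tag{3}$$

By the strong law of large numbers for the nonnegative variables $f(x_i;\theta)$, these strict inequalities persist when $P$ is replaced by the empirical distribution of a suitable large sample from $P$. So we may assume that $P$ and $Q_p$ are carried by a finite set $S\subset\Omega$.

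Go through $S$ from left to right. On meeting an unmarked support point of $Q_p$, mark it, and mark the next point of $S$ if there is one. The marked points $t_1<\cdots<t_m$ include the support of $Q_p$, and $m\le2p$. They form disjoint pairs of neighbors in $S$, except possibly for the last point of $S$. Hence every unmarked point of $S$ has an even number of marked points to its left.

Let $v(\theta)$ be the column vector $(f(x_0;\theta),\ldots,f(x_m;\theta))^{\mathsf T}$, and put

$$D(\theta)=\det\,[v(\theta),v(t_1),\ldots,v(t_m)]=\sum_{i=0}^m(-1)^iM_i\,f(x_i;\theta).$$

The minors $M_i$ in this expansion along the first column do not depend on $\theta$, and they are positive because $f$ is STP. At a marked point two columns coincide, so $D=0$. At an unmarked point of $S$ an even number of interchanges puts the columns in increasing order, so $D>0$. Therefore

$$0\le\int D\,dP=\int D\,d(P-Q_p)=\sum_{i=0}^m(-1)^iM_i\,h(x_i),$$

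which contradicts (3). □

**Theorem 3.2** [Lindsay and Roeder (1997), Theorem 3.2]. *Let $f$ be STP of order $2p+1$, and let $P$ and $Q_p$ satisfy (2). Unless $h=0$ $\gamma$-almost everywhere, $S^-(h)=2p$, and the signs occur in the order $(+,-,\ldots,-,+)$.*

**Proof.** By Lemma 2.2 with $n=2p$, the function $h$ has an alternation of length $2p+1$. By Lemma 3.1 it has no negative one of that length. Apply $(*)$. □

**Remark.** The proviso is that of Lindsay and Roeder, who also read "identically $0$" as holding up to a $\gamma$-null set. To see where $D$ comes from, replace $f(x_i;\theta)$ by $\theta^i$. Then $D(\theta)$ is a positive multiple of $\prod_k(t_k-\theta)$. With its roots in neighboring pairs, this imitates the square $\prod_j(\theta-\theta_j)^2$ over the support points $\theta_j$ of $Q_p$, familiar from Gaussian quadrature.

Under Theorem 3.2, the set $\{h\ne0\}$ falls into $2p+1$ consecutive *runs* $J_0,\ldots,J_{2p}$, with $h$ of sign $(-1)^i$ on $J_i$. The result for distribution functions now needs no further construction.

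**Theorem 3.3** [Lindsay and Roeder (1997), Theorem 3.3]. *Let $f$ be STP of order $2p+1$, and let $P$ and $Q_p$ satisfy (2). Unless $H$ is identically $0$, $S^-(H)=2p-1$, and the signs occur in the order $(+,-,\ldots,+,-)$. The sign changes of $H$ interlace those of $h$: one occurs across each of the runs $J_1,\ldots,J_{2p-1}$.*

**Proof.** By Lemma 2.2, $H$ has an alternation of length $2p$. By Lemmas 2.1 and 3.1 it has no negative one of that length. Apply $(*)$.

For the last claim, let $a_i$ be the integral of $h$ over $J_0\cup\cdots\cup J_i$, so that $a_{-1}=a_{2p}=0$. As $x$ crosses $J_i$, $H$ passes monotonically from $a_{i-1}$ to $a_i$, and between runs it is constant. So $H$ can have $2p-1$ sign changes only if $a_0,\ldots,a_{2p-1}$ are nonzero and alternate in sign. This is the claim. □

## 4. Normal mixtures with a free variance

Let $g(x;Q,\tau)$ and $G(x;Q,\tau)$ be the density and distribution function of the mixture of $N(\mu,\tau)$ laws with $\mu\sim Q$. Given a $(p+1)$-point distribution $Q_{p+1}$ and a variance $\tau>0$, the method of moments supplies a $p$-point distribution $Q_p$ and a variance $\tau_p>\tau$ such that

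$$\int x^k\,dG(x;Q_p,\tau_p)=\int x^k\,dG(x;Q_{p+1},\tau),\qquad k=0,1,\ldots,2p; \tag{4}$$

see Lindsay (1989) and Lindsay and Roeder (1997, Theorem 4.1). We take such a pair as given.

**Theorem 4.1** [Lindsay and Roeder (1997), Theorems 4.2 and 4.3]. *Suppose that $\tau_p>\tau>0$ and that (4) holds. Then $g(x;Q_{p+1},\tau)-g(x;Q_p,\tau_p)$ has exactly $2p+2$ sign changes, in the order $(-,+,\ldots,+,-)$. The difference $G(x;Q_{p+1},\tau)-G(x;Q_p,\tau_p)$ has exactly $2p+1$, in the order $(-,+,\ldots,-,+)$.*

**Proof.** Let $h$ and $H$ be the negatives of the two differences. Following Lindsay and Roeder, write

$$h=g(\cdot\,;P,\tau)-g(\cdot\,;Q_{p+1},\tau),\qquad P=Q_p*N(0,\tau_p-\tau).$$

By Lemma 3.1, with $p+1$ in place of $p$, $h$ has no negative alternation of length $2p+3$. By Lemma 2.1, $H$ has none of length $2p+2$.

Since $\tau_p>\tau$, we have $h(x)>0$ for large $|x|$. Hence $H$ is positive far to the left and negative far to the right. Lemma 2.2 with $n=2p+1$ gives an alternation of $H$ of length $2p+1$. Its first and last signs agree, so it can be extended at one end to length $2p+2$. By Lemma 2.1, $h$ then has an alternation of length $2p+3$. Apply $(*)$ to $h$ and to $H$, and reverse the signs. □

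## 5. An illustration

Consider the Poisson example of Lindsay and Roeder (1997), in which $P$ gives mass $1/3$ to each of the means $1$, $3$ and $5$. The distribution $Q_2$ satisfying (2) gives mass $1/2$ to each of $3\pm c$, where $c=\sqrt{8/3}$. In the proof of Lemma 3.1,

$$S=\{1,\ 3-c,\ 3,\ 3+c,\ 5\}.$$

The marked pairs are $\{3-c,3\}$ and $\{3+c,5\}$, and only the point $1$ is unmarked. For any five counts $x_0<\cdots<x_4$, we obtain

$$\sum_{i=0}^4(-1)^iM_i\,h(x_i)=\tfrac13D(1)>0.$$

This one inequality excludes the signs $(-,+,-,+,-)$. Matching three moments forces an alternation of length five, so the signs of $h$ are $(+,-,+,-,+)$. This is the pattern that Lindsay and Roeder propose as a diagnostic for more than two components.
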